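# Local stability implies global stability in heterogeneous oligopoly games with one gradient firm and identical quadratic costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cournot games with price $1/Q$ and identical quadratic costs. One firm uses gradient adjustment. It has any number of rivals, each of which is a best response, adaptive, local monopolistic or rational player. We prove that every trajectory whose outputs stay positive converges to the Cournot equilibrium whenever the adjustment speed is at or below the threshold of local stability. Consequently, the entry of any non-gradient firm enlarges the region of global convergence. With many gradient firms the conclusion fails: a locally stable equilibrium can coexist with cycles along which the price is constant.

## 1 General Assumptions

Following Li [7], let $n\ge2$ firms sell a homogeneous product at the price $1/Q$, where $Q=\sum_i q_i$. The profit of firm $i$ is $\Pi_i=q_i/Q-cq_i^2$ with $c>0$. A prime on a state variable denotes its value in the next period. The decision mechanisms are as follows.

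- A *gradient* firm sets $q_i'=q_i+kq_i\,\partial\Pi_i/\partial q_i$, where $k>0$.
- An *adaptive* firm moves a fraction $l_i\in(0,1]$ of the way to its best response to the current outputs. The *best response* mechanism is the case $l_i=1$.
- A *local monopolistic approximation* (LMA) firm [12] sets $q_i'=(q_i+Q)/(2+2cQ^2)$.
- A *rational* firm best responds to the outputs of the same period.

The equilibrium $E$ has $q_i=q^*=\sqrt{(n-1)/(2c)}/n$. The gradient formula can return a nonpositive output. We call a trajectory *positive* if all its outputs are positive in all periods. Global stability always refers to positive trajectories.

Theocharis [10] observed that entry can destroy stability. Tramontana et al. [11] found that the entry of firms with different mechanisms can instead enlarge the stability region. Li [7] examined this effect under quadratic costs in four games with two to five firms. These results are local, as are those of [8] for duopolies. They leave open whether a market that starts far from $E$ ever approaches it. The question matters because related gradient models have coexisting attractors [2] or chaos [3]. Global convergence is known for sequential best responses with identical costs [6] and for best responses in continuous time [4], but neither result allows a gradient firm.

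We answer the question for every size and composition of a market with one gradient firm. Give its rivals the weights
$$\gamma_i=\frac{n^2+n-2-l_in^2}{2(n^2+n-2)-l_in^2}\ \text{(adaptive)},\qquad \gamma_i=\frac1{n+2}\ \text{(LMA)},\qquad \gamma_i=1\ \text{(rational)},$$
and let $\Gamma=\sum_i\gamma_i$.

**Theorem 1.** *Suppose that exactly one firm is a gradient firm, and put*
$$k_*=\sqrt{\frac{2(n-1)}{c}}\left(1-\frac{n-2}{4(n-1)+2(n-2)\Gamma}\right).$$

*(a) If $k\le k_*$, every positive trajectory converges to $E$.*

*(b) $E$ is locally asymptotically stable if $k<k_*$ and unstable if $k>k_*$.*

*(c) The entry of any non-gradient firm strictly increases $k_*$.*

The threshold comes from the usual linearization of aggregative games [1], and the main content is (a). Section 2 treats two firms. Sections 3 and 4 confine the limit sets of larger games to an explicit region, and Section 5 constructs a Lyapunov function on that region. The construction adds up storage functions in the sense of Willems [13] and uses the backward reply function of Selten [9]. Section 6 treats several gradient firms.

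**Normalization.** Measure outputs in units of $q^*$. Let $x$ be the gradient firm's output, $y_i$ the rivals' outputs, $Y$ their mean, and $X$ the mean of all outputs. Put
$$\nu=\frac1n,\quad e=1-2\nu,\quad \theta=k\sqrt{\frac{2c}{n-1}},\quad N=(1-\nu)X^2+\nu,\quad \varphi=\varphi(X)=\frac XN .$$
Then
$$x'=F_\theta(x,Y):=x+\theta(1-\nu)x\Big(\frac{Y}{X^2}-x\Big)=x+\frac{\theta x}{X}\Big(1-\frac x\varphi\Big).\tag1$$

The best response $r=R(s)$ to a total $s$ of the other firms solves $r(r+s)^2=Ks$, where $K=n^2/(n-1)$. On $(0,s_0)$, with $s_0=\sqrt K/2$, the function $R$ increases and $R(s)>s$. It has its maximum $R(s_0)=s_0$ and decreases afterwards. A rational firm produces $\varphi(X)$. This determines $X$ uniquely from the outputs of the non-rational firms.

For a non-rational rival with output $y$, write $r=R(nX-y)$ and $\tilde X=X+\nu(r-y)$, so that $r=\varphi(\tilde X)$. Its rule is
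$$y'=y+\frac{l}{1+\nu\beta}(\varphi-y).\tag2$$
For an adaptive firm, $\beta$ is the mean of $-d\varphi/dX$ between $X$ and $\tilde X$, and its equilibrium value is $\beta^\circ=e$. For an LMA firm, $l=1$, $\beta=1/N$ and $\beta^\circ=1$. With $\theta_i=l/(1+\nu\beta^\circ)$ we have $\gamma_i=(1-\theta_i)/(2-\theta_i)$.

Both kinds of firm move in the direction of $r$. For an LMA firm,
$$y'-r=\nu(y-r)\,\frac{2-(1-\nu)r(X+\tilde X)}{N+\nu}.$$
Hence $y'$ lies between $y$ and $r$ unless the firm is an LMA firm with $(1-\nu)\tilde X(y-r)>2$. We call this exception *overshooting*.

For $n\ge3$ put $g=1+2/e+2\Gamma$. Then $k=k_*$ corresponds to $\theta=\theta_*:=2g/(1+g)$. For $n=2$ we have $\theta_*=2$.

**Instability.** Let $n\ge3$ and let $n_r$ be the number of rational firms. Every root $\mu$ of
$$n+n_re+\sum_j\frac{e\theta_j}{\mu-1+\theta_j}=0$$
is an eigenvalue at $E$. The sum runs over the non-rational firms, with $\theta_j=\theta$ for the gradient firm. The left side is positive near $-\infty$. For $\theta_*<\theta<2$, its value at $-1$ is $e(g-\theta/(2-\theta))<0$. For $\theta\ge2$, it tends to $-\infty$ as $\mu\uparrow1-\theta$. So there is an eigenvalue below $-1$ whenever $k>k_*$.

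For $n=2$ the eigenvalues are $1-\theta$ and, if the rival is not rational, $1-\theta_2$. This proves (b) for two firms.

In Sections 2–5 we fix a positive trajectory with $\theta\le\theta_*$ and let $\Omega$ be its limit set. Let $[x_-,x_+]$ be the smallest interval containing $1$ and all values of $x$ on $\Omega$. Define $[m,M]$ in the same way for the $y_i$. Decimal bounds are rounded in the safe direction.

## 2 Game of Two Firms

Here $x'=(1-\theta/2)x+(\theta/2)G$, where
$$G=1+x-x^2-\Big(\frac{x-y}{x+y}\Big)^2=x(1-x)+\frac{4xy}{(x+y)^2}.$$
Eventually $x\le5/4$ and $y\le2$, so there is no overshooting. For such $x$ we have $\min(\sqrt x,0.99)\le R(x)\le1$.

**The outputs stay away from zero.** This is clear if $x>1$ forever. Otherwise, note that $G\le1+\min(x,y,1/4)$. Indeed, for $y<x$ and $t=(x-y)/(x+y)$ we have $G-1\le x(1-2t)\le y$. Also, $x$ decreases when it exceeds $1$. So once $x\le1$, the inequality $x\le1+\min(y,1/4)$ holds forever.

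Under this inequality $G\ge\min(x,y,0.19)$, by the following three cases.

- If $x\le\min(y,1)$, then $G\ge\min(x,0.85)$.
- If $y\le x\le1$, then $G\ge y/x\ge y$.
- If $x>1$, then $G\ge4y/(1+y+\bar y)^2-\bar y\ge\min(y,0.19)$, where $\bar y=\min(y,1/4)$.

Thus $\min(x,y,0.19)$ eventually never decreases. Hence $\Omega$ is a compact invariant set of positive states, with $M=1$ and $m\ge\min(\sqrt{x_-},0.99)$.

**A lower bound.** Suppose $x_-<0.63$. A step in $\Omega$ that reaches $x_-$ has $G\le x_-\le x$, so $x\ge R(y)\ge y$. The second case above excludes $x\le1$. With $m_0=\sqrt{x_-}$ we therefore get
$$m_0^2\ge G\ge\max\Big\{\min(m_0,0.19),\ \frac{5m_0}{(5/4+m_0)^2}-\frac5{16}\Big\}.$$
The first term rules out $m_0\le0.2$. By concavity, the second rules out $0.2\le m_0\le\sqrt{0.63}$. So $x_-\ge0.63$.

**Convergence.** Put $A=x_+-1$, $B=1-x_-\le0.37$ and $\mu=1-m$. On $[0.63,1.25]$ we have $R(x)\ge1-(x-1)^2/4$, so $\mu\le\max(A,B)^2/4$. The steps that reach $x_+$ and $x_-$ give
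$$A\le\max_{0\le t\le B}\Big(t-t^2-\frac{(t-\mu)_+^2}4\Big)\le B\Big(1+\frac\mu2\Big)-\frac54B^2,\qquad B\le A+A^2+\Big(\frac{A+\mu}{2+A-\mu}\Big)^2.$$
The first inequality forces $A\le B$. Hence $\mu\le B^2/4$ and $A\le B-\frac54B^2+\frac18B^3\le B-1.2B^2$. The second then gives $B\le B-2.75B^3+1.67B^4$, so $A=B=\mu=0$.

**Proposition 1.** *Theorem 1(a) holds for $n=2$.*

## 3 Games of Three to Five Firms

We begin with facts that hold for all $n\ge3$. With $t=x/Y$, the revenue term in (1) is $xY/X^2=t/(1-\nu+\nu t)^2$. It is at most $K/4$ and at most $\max(1,t)$. It is increasing and concave for $t\le n-1$. In this range $F_\theta$ is concave in $x$ and decreasing in $Y$, and we use these two properties only there.

The outputs are bounded above, because $x'\le x+\theta(1-\nu)(K/4-x^2)$ and $y'\le\max(y,s_0)$. On bounded sets, $R(s)\ge\min(s,c_0)$ and $\varphi(X)\ge\min(nX/2,c_0)$ for some $c_0>0$. If all rivals are rational, then $X^2\ge1/(n-1)$. It follows that the $y_i$ stay away from zero. So $\Omega$ is compact, and each of its states has a predecessor and a successor in $\Omega$. We do not yet know that $x_->0$.

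Put $s_-=x_-+(n-2)m$ and $s_+=x_++(n-2)M$.

**Lemma 1.**

*(a) $M\le\max_{[s_-,s_+]}R$. If there is no overshooting on $\Omega$, then $m\ge R(s_+)$.*

*(b) If $x_+>1$, it is reached by a step with $F_\theta\ge x$. At such a step $F_\theta$ is nondecreasing in $\theta$.*

*(c) If $3/4\le m\le M\le5/4$, then $x_-\ge\min\{3/4,\ \min_{\Omega\cap\{x\ge3/4\}}F_\theta\}$.*

*Proof.* For (a) and (b), consider the step that reaches an extreme value. In (a), the smallest rival output is at least some $R(s)$ with $s\in[s_-,s_+]$. The case $s<s_0$ is impossible, since then $R(s)>s$ and $s$ includes a rival's output. For (c), if $x\le3/4$ then $Y/X^2-x\ge1/20$. So along the trajectory such outputs eventually grow geometrically until they exceed $3/4$. ∎

Now let $n=3,4,5$. Since $\Gamma\le n-1$, we have $\theta_*\le\bar\theta$ with $\bar\theta=11/6$, $11/6$, $37/20$, respectively. Lemma 1 gives the initial bounds $M\le s_0$ and $x_+\le\max_x[x+\bar\theta(1-\nu)(K/4-x^2)]$, which exclude overshooting. We then improve the bounds in the order
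$$m\ge R(s_+),\quad M\le\max_{s\ge s_-}R(s),\quad x_+\le\max_xF_{\bar\theta}(x,m),\quad x_-\ge\min\{3/4,F_{\bar\theta}(x_+,M)\}.$$

**Table 1.** Successive bounds for $(m,M,x_+,x_-)$

| round | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|
| 0 | 0, 1.061, 1.58, 0 | 0, 1.155, 2.02, 0 | 0, 1.25, 2.49, 0 |
| 1 | 0.93, 1.061, 1.20, 0.70 | 0.85, 1.14, 1.27, 0.50 | 0.78, 1.19, 1.37, 0.19 |
| 2 | 0.97, 1.04, 1.175, 0.75 | 0.93, 1.08, 1.21, 0.64 | 0.90, 1.13, 1.24, 0.52 |
| 3 | | 0.95, 1.06, 1.19, 0.69 | 0.93, 1.08, 1.21, 0.62 |
| 4 | | | 0.95, 1.06, 1.192, 0.67 |

The same bounds apply to $\hat x:=F_{\theta_*}(x,Y)$, which lies between $x$ and $F_{\bar\theta}(x,Y)$.

**Proposition 2.** *For $n=3,4,5$, the set $\Omega$ lies in the region $\mathcal B$ where $x$ and $\hat x$ obey the final bounds of Table 1 for $x$, and all $y_i$ and $r_i$ obey those for $y$.*

## 4 Games of Six or More Firms

For large $n$ the iteration of Section 3 is not enough, and we must also use the timing of the moves.

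**Two inequalities for the rivals.** Put $X_+=\nu x_++(1-\nu)M$. Whether or not overshooting occurs, the smallest rival output is at least $\varphi(X')$ for some $X'\in[\nu(n-2)m,X_+]$. As in Lemma 1, $X'$ lies on the decreasing branch of $\varphi$. Hence $m\ge\varphi(X_+)\ge1/X_+$.

The bounds $M\le s_0$ and $x_+\le K/2+1/8$ give $X_+\le0.79\sqrt{n-1}$, and therefore $s_-\ge s_0$. From now on we enlarge $M$ to $R(s_-)$, so that it also bounds every $r_i$. The equation of $R$ reads $r(s+2r+r^2/s)=n+1+1/(n-1)$. Since $s_-\le n-1$, it gives
$$(n-2)(mM-1)\le3-Mx_--2M^2.\tag3$$

We claim that $mx_+\le17/8$. Put $\theta'=\theta(1-\nu)$ and consider the step that reaches $x_+$. If it starts at $x\le m$, then $x_+\le x+2(1-x^2)\le17/8$. Otherwise $x\le1/m$, and $x_+\le2/m$ when $\theta'\le m$. When $\theta'>m$, the nonnegativity of the successor of $x_+$ gives $x_+\le1/\theta'+1/m\le2/m$.

Thus $(n-1)(1-mM)\le9/8$. By (3) we get $M\le1.44$, $m\ge0.53$ and $X_+\le1.87$. Since $r\ge R(s_+)\ge1/X_+$, we have $\tilde X(y-r)\le X_+M-1<2$. So there is no overshooting, and $m\ge R(s_+)$ gives
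$$(n-2)(mM-1)\ge3-mx_+-2m^2.\tag4$$

**Two inequalities for the gradient firm.** Let $(\bar\theta,o_0)$ be $(15/8,\,0.162)$ or $(2,\,0.191)$. For $P\ge1$, $Y\ge1/P$ and $3/2\le\theta\le\bar\theta$,
$$F_\theta(x,Y)\le P+o(P),\qquad o(P)=\max\Big\{o_0,\ \frac{(\bar\theta P-1)^2}{4\bar\theta}\Big\}.\tag5$$
To prove this, take $Y=1/P$. For $t\ge1$, bound the revenue by $t$. For $t\le1/3$, $F_\theta$ increases with $x$. For $1/3\le t\le1$,
$$F_\theta\le x+\theta\big[(1-\nu)(t-x^2)+2\nu t(1-t)\big].\tag6$$
The right side is affine in $\nu$. Its maxima over $x$ at $\nu=0$ and $\nu=1/6$ are
$$P+\frac{(\theta P-1)^2}{4\theta}\qquad\text{and}\qquad\frac{(6+7\theta P)^2}{24\theta(5+2P^2)}.$$
At $\theta=\bar\theta$, the latter has slope below $1$ for $P\ge1$ and is at most $1+o_0$ at $P=1$. This proves (5). By Lemma 1(b), $x_+\le1/m+o(1/m)$ for every $\theta\le\bar\theta$.

In the other direction, the convexity of $X^{-2}$ gives
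$$F_\theta(x,Y)\ge x\big[1-\theta(1-\nu)(A+\nu A_1)\big],\qquad A=x-\frac1Y,\quad A_1=\frac{2(x-Y)}{Y^2}.\tag7$$
If $A\ge\max(A_1,0)$, this is at least $x(1-\theta A)$.

**The range of prices.** Put $P=1/m$, $o=o(P)$ and $w=1/m-1/M$. If $m\le0.94$, then $mx_++2m^2\le3$. This follows from $mx_+\le17/8$ for $m\le0.66$ and from (5) otherwise. So by (4), $m\le0.94$ implies $mM\ge1$.

Suppose that $\rho:=w-0.2>0$. Then $m>0.94$ would give $M>1.157$ and contradict (3). Hence $m\le0.94$ and $mM\ge1$. It follows that
$$1.1\le M\le1.225,\qquad1.063\le P\le1+\frac w2+\frac{w^2}8,\qquad M^2-m^2\ge2w .$$
Comparing (3) with (4) gives $Mx_-\le1+0.94\,o-4w$. Therefore $w\le0.312$, $P\le1.169$ and, by convexity, $o\le o_0+0.3\rho$. Consequently
$$0\le x_-\le\frac{0.2+0.94\,o_0}{1.1}-3.38\rho.\tag8$$
At the point $(P+o,M)$ we have $A=o+w$ and $A_1\le2o/M^2\le A$. So Lemma 1(c) and (7) give
$$x_-\ge(P+o)\big(1-\bar\theta(o+w)\big).\tag9$$

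Let $\bar l$ be the mean of the $l_i$, counting $1$ for an LMA firm and $0$ for a rational firm. We reach a contradiction in three cases.

*Case 1: $\theta\le15/8$.* Then (8) gives $x_-\le0.321-3.38\rho$, while (9) gives $x_-\ge0.393-3\rho$.

*Case 2: $\theta>15/8$ and $\bar l\le2/3$.* Now (8) gives $x_-\le0.346-3.38\rho$. Take a state $(x_1,Y_1)$ of $\Omega$ with $x_1\ge3/4$, and let $(x_0,Y_0)$ be its predecessor. If $x_1\le1.2$, concavity and (7) at $(1.2,M)$ give $F_\theta(x_1,Y_1)\ge0.39-2.4\rho$.

If $x_1>1.2$, then (5) gives $Y_0<1$ and $x_1\le1/Y_0+o$. Moreover, $Y_1-Y_0\le\frac23(M-m)$. Indeed, if $X$ rises, the rational firms do not expand and each other rival expands by at most $l_i(M-m)$. If $X$ falls, then $Y_1-Y_0\le(x_0-x_1)/(n-1)\le0.04$.

So $Y_1\le\bar Y:=\min\{M,\,Y_0+\frac23(M-m)\}$, and $\bar Y\ge1+w/6$. At $(x_1,\bar Y)$,
$$A\le o+w-\frac{M-m}{3M^2}=o+w-\frac{w}{3(1+wM)}\le0.3375+1.13\rho,\qquad A_1\le0.511+2.12\rho .$$
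Thus $(1-\nu)(A+\nu A_1)\le0.3523+1.24\rho$, and $F_\theta(x_1,Y_1)\ge0.354-3\rho$. By Lemma 1(c), $x_-\ge0.354-3\rho$, a contradiction.

*Case 3: $\theta>15/8$ and $\bar l>2/3$.* We have $15<g\le1+2/e+2(n-1)(1-\bar l/(1+\nu))$, so $n\ge17$. Then each non-rational rival moves at least the fraction $0.9\,l_i$ of the way to its best response. On $[s_-,n-1]$ we also have
$$-\frac{dR}{ds}=\frac{r(s-r)}{s(s+3r)}\ge\frac{0.7}{n-1}.$$
After a step from $x_0$ to $x_1$, the total faced by any rival is therefore at most
$$x_1-\tfrac38(x_0-x_-)+(n-2)M.$$

We claim that $x_1-\frac38(x_0-x_-)\le P+o-0.1$. Since $x_-\le0.346$, this is immediate unless $x_1\ge\max(x_0,1)$. In that case (6), or the revenue bound for $t\ge1$, gives $x_1\le x_0(1+2P-2x_0)+\nu/2$. Maximizing over $x_0$ gives the bound
$$\frac{(1+2P-3/8)^2}{8}+\frac38\cdot0.346+\frac1{34}\le P+o-0.11 .$$
So $x_+$ may be replaced by $P+o-0.1$ in (4). Then (8) improves to $x_-\le0.26-3.38\rho$, while (9) gives $x_-\ge0.273-3.27\rho$.

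We conclude that $w\le0.2$, and hence $P\le1.105$. Apply (5), and apply (7) at $(P+0.191,\,1/(P-0.2))$. They give $x_+\le1.3$, and $F_{\theta_*}\ge1.191(1-0.391\theta_*)>1/4$ for $x\ge3/4$. So $x_-\ge1/4$. Finally, (3) and $m\ge M/(1+0.2M)$ give $M\le1.13$.

**Proposition 3.** *For $n\ge6$, the set $\Omega$ lies in the region $\mathcal B$ defined by*
$$x,\hat x\in[1/4,\,1.3],\qquad y_i\in[0.904,\,1.13],\qquad \hat x\ge3/8\ \text{ whenever } x\ge1\text{ and }\theta_*\le7/4 .$$

## 5 A Lyapunov Function for Three or More Firms

We work on $\mathcal B$ and put
$$\xi=x-1,\quad\eta=X-1,\quad\pi=\frac1X-1,\quad v=\pi(e-\nu\pi),\quad U=\frac1\varphi=1-vX,$$
$$\lambda=1-\varphi^2,\quad d=U-\varphi=-vX(1+\varphi),\quad L=U^2-1,\quad\varepsilon=2-\theta_*=\frac2{1+g}.$$
Write $\lambda=-2\Lambda v$ and $\Lambda=1+\lambda_1v$. We also need
$$\kappa=\frac{2+\pi}{n-2-\pi}=\kappa_0+\kappa_1v,\qquad\kappa_0=\frac2{n-2},\qquad\kappa_1=\frac{n^2}{(n-2)(n-2-\pi)^2}.$$

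On $\mathcal B$ we have $\beta>0$, so $r$ lies between $y$ and $\varphi$. In Sections 5.1 and 5.2 we assume $x\ge2/3$, which is automatic for $n\le5$. For $n\ge6$ this gives $X\ge0.904-0.238\nu$, $\tilde X\ge0.904-0.258\nu$ and $X,\tilde X\le1.13+0.17\nu$. For $n\le5$, the range of $X$ and $\tilde X$ is read from Table 1.

On these intervals, the explicit formulas give
$$0.884\le\varphi\le1.107,\quad0.939\le\Lambda\le1.054,\quad X(1+\varphi)\le2.21,\quad|L|\le\min(2.45|v|,\,0.277),\quad\lambda d\le4.5v^2 .$$
Together with $\gamma_i\ge\nu e/(1+2\nu e)$, they also give Table 2 down to the row for $\varphi_{XXX}$. The remaining rows are derived below.

**Table 2.** Bounds on $\mathcal B\cap\{x\ge2/3\}$

| | $n=3$ | $n=4,5$ | $n\ge6$ |
|---|---|---|---|
| $g\ge$ | 7.36 | 5.1 | 4.7 |
| $\varepsilon\le$ | 0.24 | 0.328 | 0.351 |
| $\xi$ | [−1/4, 0.175] | [−1/3, 0.2] | [−1/3, 0.3] |
| $v$ | [−0.029, 0.035] | [−0.05, 0.07] | [−0.116, 0.109] |
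| $\lvert\eta/v\rvert\le$ | 3.05 | 2.1 | 1.7 |
| $\kappa\le$ | 2.4 | 1.14 | 0.562 |
| $\kappa_1/g\le$ | 1.57 | 0.45 | 0.13 |
| $\lambda_1$ | [−1.8, 0] | [−0.65, 0] | [−0.09, 0.5] |
| $\varphi_{XXX}\le$ | 4.8 | 4.4 | 2.8 |
| $D$ | 3.25 | 2.5 | 2.3 |
| $B$ | 23.3 | 10.1 | 4.4 |
| $(1-\nu)A\le$ | 30.2 | 17.4 | 11.7 |
| $a$ | [−0.85, 0.65] | [0, 2.3] | [0.4, 3] |
| $\alpha=a/g$ | [−0.115, 0.06] | [0, 0.226] | [0, 0.285] |
| $C_1$ | 12 | 9 | 8 |
| $b$ | [1.5, 1.69] | [1.59, 1.9] | [1.72, 2] |

### 5.1 The rivals

Let $V=\sum(y_i+1/y_i-2)/\theta_i$, summed over the non-rational rivals. In a large market the best response is close to $X\mapsto1/X$, which preserves $y+1/y$. This is why the estimates below are uniform in $n$.

For one non-rational rival put
$$\tau=1-\frac l{1+\nu\beta},\qquad\omega=\frac{\tau y}{\varphi+\tau y},\qquad z=\varphi y-1+\omega\lambda,\qquad\delta=\frac{\nu(\beta-\beta^\circ)}{1+\nu\beta}.$$
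Substituting $y'=\varphi+\tau(y-\varphi)$ gives the identities
$$H:=-\lambda(y-U)-\frac{y'+1/y'-y-1/y}{\theta_i}=\lambda d\,\omega+\frac{(1-\delta)z^2}{y-\varphi\omega}-\delta dz,\tag{10}$$
$$y/\varphi-1=(1-\omega)L+U^2z.\tag{11}$$
For a rational rival put $H=-\lambda(\varphi-U)=\lambda d$. Since $\sum_i(y_i-U)=X-1/X-(x-U)$, we get for $v\ne0$
$$V'-V=\lambda(\xi+v\Psi),\qquad\Psi=\Psi_0+X(1+\varphi)\sum_i\frac{H_i}{\lambda d},\qquad\Psi_0=X+\frac{X(1+X)}{(1-\nu)X-\nu}.\tag{12}$$
For $v=0$ we have $V'-V=-\sum H_i\le0$, with equality only if all $y_i=1$.

**Lemma 2.** *For each non-rational rival there is a constant $\beta_1$ such that*
$$|\delta|\le\min\{0.05,\ \nu(D|v|+|z|/6)\},\qquad\beta-\beta^\circ\ge-\beta_1\eta-Bv^2-0.28|z|.$$
*For an LMA firm the second inequality holds with $B=0$.*

*Proof.* For an LMA firm, $\beta=1/N$ is convex in $X$, so we take $\beta_1=2(1-\nu)$. The bound on $\delta$ follows from $\beta-1=v(\varphi+1/(e-\nu\pi))$.

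For an adaptive firm, $-\varphi_X-e=v(2e\Lambda-\kappa\varphi^2)$ has modulus at most $2.11|v|$. This gives $|\delta|\le0.05$. We have $\nu|\varphi_{XX}|\le0.13$ for $n\ge4$ and $\nu|\varphi_{XX}|\le0.29$ for $n=3$. By (11),
$$\tilde\eta:=\tilde X-1=\eta-\frac{\nu(1-\delta)}{1+\nu e}\big[(1-\omega)d+Uz\big].$$
These facts give the other bound on $\delta$. Next, Taylor's formula gives
$$\beta-e\ge-(e^2-\nu)(\eta+\tilde\eta)-\tfrac12(\max\varphi_{XXX})_+\max(\eta^2,\tilde\eta^2).$$
As $d=\eta(1+\varphi)(e-\nu\pi)$, the term in $d$ moves $\eta$ toward zero. Hence $\tilde\eta^2\le\eta^2+\nu U|z|(|\eta|+|\tilde\eta|)$.

Put $\sigma=2\nu e(1-\gamma)/(1+\nu e)$ and $\beta_1=(e^2-\nu)(2-\sigma)$. Then
$$|\tilde\eta-(1-\sigma)\eta|\le\nu\big[\,|d-2e\eta|+|d|(|\delta|+|\omega-\gamma|)+1.05\,U|z|\,\big].$$
By (13) and (14) below, $|\omega-\gamma|\le|\delta|+0.276\,|y/\varphi-1|$. So the bracket is at most $6v^2+1.31|z|$ for $n\ge4$ and $12.4v^2+1.31|z|$ for $n=3$. In these two cases $\nu|e^2-\nu|$ is at most $0.055$ and $0.075$. Adding the terms gives the stated constants. ∎

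**Lemma 3.** *There are constants $a$ and $C$ such that $\Psi\ge g(1-av-Cv^2)$ and $\lambda_1a+\Lambda C\le C_1$, with $a$ and $C_1$ as in Table 2.*

*Proof.* Put $\tilde\gamma=\tau/(1+\tau)$ and $\hat\nu=l\nu/(2+2\nu\beta^\circ-l)^2\le\nu$. From
$$\tilde\gamma-\gamma=\frac{l\nu(\beta-\beta^\circ)}{(2+2\nu\beta-l)(2+2\nu\beta^\circ-l)}$$
we obtain
$$|\tilde\gamma-\gamma|\le|\delta|,\qquad\tilde\gamma-\gamma\ge\hat\nu(\beta-\beta^\circ)-2\delta^2.\tag{13}$$
Since $\tilde\gamma\le1/2$ and $y/\varphi\ge0.816$,
$$\omega-\tilde\gamma=\tilde\gamma(1-\omega)(y/\varphi-1),\qquad1-\omega\le(1-\tilde\gamma)/0.908.\tag{14}$$
Insert (11) and write $h(\gamma)=\gamma(1-\gamma)^2$. This gives
$$(\omega-\tilde\gamma)\big[1+\tilde\gamma(2-\omega-\tilde\gamma)L\big]=h(\tilde\gamma)L+\tilde\gamma(1-\omega)U^2z.$$
The bracket is at least $0.9$ and at least $U^2/1.277$. Also $\tilde\gamma(1-\tilde\gamma)^3\le27/256$. Hence
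$$\omega\ge\tilde\gamma+h(\tilde\gamma)L-\tilde\gamma L^2/4-1.41\,\tilde\gamma(1-\tilde\gamma)|z|.$$

Replacing $\tilde\gamma$ by $\gamma$ in the last three terms costs at most $|\delta|(2.63|v|+1.41|z|)$. Now use (10), (13), Lemma 2 and $L\ge2e\eta$. With $a_i=2eh(\gamma)-\hat\nu\beta_1$, the result is
$$\frac H{\lambda d}\ge\gamma+a_i\eta-\big[1.51\gamma+\nu(B+2.63D+2\nu D^2)\big]v^2-\big[1.41\gamma(1-\gamma)+\nu(0.7D+0.37)\big]|z|+0.184\frac{z^2}{v^2}.$$
Minimize over $z$ and use $h\le4/27$. Then
$$\frac H{\lambda d}\ge\gamma+a_i\eta-(2.32\gamma+A\nu)v^2,\qquad A=B+2.63D+\nu\big[2D^2+2.72(0.7D+0.37)^2\big].$$
This also holds for rational firms, with $a_i=0$.

For adaptive firms $a_i\ge0$, because $\beta_1\le2e^2$ and $h(\gamma)\ge e\hat\nu$. For LMA firms,
$$a_i=-\frac{2\nu^2(1+\nu+2\nu^2)}{(1+2\nu)^3}\ge-\frac\nu4 .$$
The factor $X(1+\varphi)$ has slope in $[1,1.8]$ and is at least $2+(1+2\nu)\eta-0.65\eta^2$. So replacing $X(1+\varphi)a_i\eta$ by $2a_i\eta$ costs nothing for adaptive firms. For LMA firms it costs at most $0.45\nu\eta^2$, which their unused term $B$ covers.

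Put $q=1/e$. The function $\Psi_0$ is convex, with value $1+2q$ and slope $1+2q-q^2$ at $X=1$. Summing, we get $\Psi\ge g(1+ae\eta-Cv^2)$, where
$$ga=q\Big[1+2q-q^2+(1+2\nu)\Gamma+2\sum a_i\Big],\qquad gC=2.21(1-\nu)A+\big(5.13+0.65\max|\eta/v|^2\big)\Gamma .$$

For $n\ge4$ we have $-\nu/4\le a_i\le2e\gamma_i$. Hence
$$q\big(\tfrac12+2q-q^2+\Gamma\big)\le ga\le\big(q+\tfrac32\big)g-\big(q^3+3q+\tfrac32\big).$$
For $n=3$ we have $-1/12\le a_i\le1/4$, so $5\Gamma-7\le ga\le5\Gamma-3$. These inequalities give the rows for $a$ and $\alpha$.

Finally, $\eta=-v/e+(X-1/(n-2))\pi^2$. So $ae\eta\ge-av$ for $n\ge4$, and for $n=3$ it suffices to increase $C$ by $0.34$. Since $\Gamma=(g-1-2q)/2$, the constant $C$ is at most $9.7$, $8.2$ and $3.51+15.4/g$ in the three columns. This gives $C_1$. ∎

### 5.2 The gradient firm

Put $b=2-\varepsilon(\kappa_0+\alpha)$ and
$$W(\xi)=\xi^2+b\xi^3+\tfrac12b^2\xi^4,\qquad T=\theta_*(V'-V)+W(\hat\xi)-W(\xi),\qquad\hat\xi=\hat x-1 .$$
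The function $W$ is convex and positive away from $0$. Our aim is to show that $T<0$ except at $E$. At the threshold the quadratic part of $T$ is only semidefinite. The value of $b$ is chosen to cancel the cubic term in the null direction.

Let $\zeta=-gv$, $Z=\xi-\zeta$ and $w=v-\xi/g$. By (12) and Lemma 3,
$$\theta_*(V'-V)\le2\varepsilon\big[\zeta Z+\lambda_1\zeta vZ+a\zeta^2v+C_1(\zeta v)^2\big],\tag{15}$$
where
$$\zeta v=-\xi^2/g-wZ,\qquad a\zeta^2v=-\alpha\xi^3+3\alpha\xi^2Z+(av-2\alpha\xi)Z^2 .$$
By (1),
$$\hat\xi=-\xi-2\xi^2+\varepsilon x(Z+\kappa\xi\zeta)=-\xi-b\xi^2+\varepsilon(SZ+\rho\xi^2).\tag{16}$$
Here $S=x(1-\tilde\kappa\xi)$ with $\tilde\kappa=\kappa-\kappa_1\xi/g\ge0$. Also $\rho=\kappa_2\xi-\alpha$ with $\kappa_2=\kappa_0-x\kappa_1/g\in[0,\kappa_0]$.

Put $u=b\xi$, $\hat u=b\hat\xi$ and $f=-u-u^2$, and define
$$P(u)=2+u-2u^2-2u^3-\tfrac12u^4,\qquad J(u)=\tfrac12+2u-\tfrac32u^2-3u^3-u^4,$$
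$$j=1-uJ,\qquad\Theta=1+2f+\hat u+\tfrac12(3f^2+2f\hat u+\hat u^2).$$
Expanding $W$ at $f/b$ gives exactly
$$W(\hat\xi)-W(\xi)=-b^2P\xi^4-2\varepsilon\xi j(SZ+\rho\xi^2)+\varepsilon^2\Theta(SZ+\rho\xi^2)^2 .$$
Adding (15), we obtain
$$\frac T{2\varepsilon}\le-\mathcal QZ^2+\chi\xi^2Z-\mathcal P\xi^4,\tag{17}$$
where
$$\begin{aligned}\mathcal Q&=1+\lambda_1w-av+2\alpha\xi-C_1w^2-\varepsilon\Theta S^2/2,\\ \chi&=bJ-j(1-x\tilde\kappa)+3\alpha-\lambda_1/g+2C_1w/g+\varepsilon\Theta S\rho,\\ \mathcal P&=b^2P/(2\varepsilon)+j\kappa_2+\alpha bJ-C_1/g^2-\varepsilon\Theta\rho^2/2 .\end{aligned}$$

When $n\ge4$, $\xi\le0$ and $Z\le0$, we use a simpler bound in (15):
$$a\zeta^2v+C_1(\zeta v)^2\le-\alpha\xi^3+C_1\xi^4/g^2+C_1\min(v,0)^2Z^2 .$$
It follows by treating $\xi\le\zeta\le0$ and $\zeta\ge0$ separately. In this case (17) holds with the same $\mathcal P$, with $\mathcal Q=1+\lambda_1w-C_1\min(v,0)^2-\varepsilon\Theta S^2/2$, and with $3\alpha+2C_1w/g$ deleted from $\chi$.

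We bound the coefficients using Table 2 and the following facts.

- On $[0,0.6]$, $P$ is concave, $0\le J\le0.878$ and $0.64\le j\le1$.
- On $[-2/3,0]$, $P$ and $J$ increase, $J\le\frac12+2u$, $0.46\le j\le1.03$ and $2J-j\ge-2.08$.
- $\Theta$ is positive and convex in $\hat u$, so it is largest at an end of the range given by Proposition 2 or 3.
- If $n\ge4$ and $\xi,Z\le0$, then $\hat u\le f\le1/4$, so $\Theta\le31/16$.

For $n\ge4$ and $v\ge0$, we bound $av$ and $\varepsilon\Theta S^2/2$ together, using $a=\alpha g$ and $\varepsilon=2/(1+g)$. For $n\ge6$ and $w\le0\le\xi$, we use $-av+2\alpha\xi\ge-0.4w$. The other terms are bounded separately.

**Table 3.** The coefficients of (17)

| case | $n$ | $\varepsilon\Theta S^2/2\le$ | $\mathcal Q\ge$ | $\chi$ | $\mathcal P\ge$ |
|---|---|---|---|---|---|
| $\xi\ge0$ | 3 | 0.17 | 0.66 | $\lvert\chi\rvert\le4$ | 8.9 |
| | 4, 5 | 0.24 | 0.44 | $\lvert\chi\rvert\le3.2$ | 7.2 |
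| | ≥ 6 | $1.01\varepsilon$ if $\varepsilon\ge1/4$, else $1.3\varepsilon$ | 0.34 | $\lvert\chi\rvert\le2.95$ | 6.6 |
| $\xi\le0\le Z$ | 3 | 0.39 | $0.5+0.54\xi$ | $\chi\le2.9+4\xi$ | 6.3 |
| | 4, 5 | $1.09\varepsilon$ | $0.47+0.95\xi$ | $\chi\le2.15+4.3\xi$ | 3.6 |
| | ≥ 6 | $1.035\varepsilon$ | $0.38+1.07\xi$ | $\chi\le2.1+5.1\xi$ | 3.6 |
| $\xi,Z\le0$ | 3 | 0.39 | 0.36 | $\chi\ge-2.6$ | 6.3 |
| | 4, 5 | $\varepsilon$ | 0.49 | $\chi\ge-2.5$ | 3.6 |
| | ≥ 6 | $0.97\varepsilon$ | 0.49 | $\chi\ge-2.5$ | 3.6 |

For example, take the sixth row and put $s=|\xi|\le1/3$. There $\Theta\le1.78+2.6f+1.5f^2$ and $S\le(1-s)(1+0.61s)$, so $\Theta S^2\le2.07$. Also $0\le w\le0.109+s/4.7$, and
$$av+1.035\varepsilon\le0.109\min(3,\,0.285g)+\frac{2.07}{1+g}\le0.51 .$$
Therefore
$$\begin{aligned}\mathcal Q&\ge0.49-0.09w-0.57s-8w^2\ge0.38-1.07s,\\ \chi&\le(1-5.9s)-0.2+0.855+0.02+16w/4.7\le2.1-5.1s,\\ \mathcal P&\ge4.6-0.47-0.37-0.1\ge3.6 .\end{aligned}$$

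In every row the listed bounds satisfy $\chi^2<4\mathcal Q\mathcal P$. In the middle rows it suffices, by convexity, to check the two ends of the range of $\xi$. Hence $T<0$ unless $\xi=Z=0$. In that case $v=0$, and $T=0$ only at $E$.

### 5.3 Small outputs of the gradient firm

It remains to treat $n\ge6$ and $s=-\xi\in[1/3,3/4]$. Here $X\ge0.904-0.654\nu$, which gives
$$\varphi\le1.15,\quad X(1+\varphi)\ge1.706,\quad\kappa\le0.61,\quad|\delta|\le0.45\nu,\quad\Psi_0\ge0.9(1+2/e).$$
Moreover, $0.97\le\Lambda\le1.054$ when $v\ge0$.

We have $\beta/\beta^\circ\ge\max(1,X,\tilde X)^{-2}$ and, by concavity, $\omega/\gamma\ge\min(1,\beta/\beta^\circ)\min(1,y/\varphi)$. So $\omega\ge0.76\gamma$ for $X\le1$ and $\omega\ge0.7\gamma$ for $X\ge1$. Minimizing (10) over $z$ gives $H/(\lambda d)\ge\omega-0.07\nu^2\ge\omega-0.022\gamma$. Hence
$$\Psi\ge0.9(1+2/e)+1.25\Gamma\ge0.625g+0.82 .$$

Put $t=\zeta/\xi$. By (12), $V'-V\le0$ for $t\le0$. For $t\ge0$,
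$$\theta_*(V'-V)\le\xi^2\psi(t),\qquad\psi(t)=2.11\varepsilon t-(1.21\varepsilon+0.79\varepsilon^2)t^2\le0.27 .$$
By (16),
$$\hat\xi/s=1-2s-\varepsilon x+\varepsilon x(1+\kappa s)t .$$
Write $W(\xi)=\xi^2p(u)$, where $p(u)=1+u+u^2/2\ge1/2$.

Suppose first that $\hat\xi\ge0$, so that $p(\hat u)\le1.78$. If $t\le0$, then $T/\xi^2\le1.78/9-1/2<0$. If $t\ge0$, put $r_0=(1-2\varepsilon)/3$. For $\varepsilon\le0.351$,
$$\frac T{\xi^2}+\frac12\le\psi(t)+1.78(r_0+0.803\varepsilon t)^2\le1.78r_0^2+\frac{\varepsilon(2.11+2.86r_0)^2}{4(1.21-0.36\varepsilon)}\le0.49 .$$

Suppose next that $\hat\xi\le0$. Since small outputs grow, $\xi<\hat\xi\le0$, which settles $t\le0$. For $t\ge0$ we have $|\hat\xi|\le0.59s$. Therefore
$$W(\xi)-W(\hat\xi)\ge\xi^2\big[p(u)-0.59^2p(0.59u)\big]\ge0.29\,\xi^2,$$
and again $T<0$.

For $\theta\le\theta_*$, the value $\xi'$ is a convex combination of $\xi$ and $\hat\xi$, with weight $\theta/\theta_*$ on $\hat\xi$. As $W$ is convex, the change in $\theta V+W$ is at most $(\theta/\theta_*)T$. We have proved the following.

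**Proposition 4.** *Let $n\ge3$ and $\theta\le\theta_*$. The function $\theta V+W$ strictly decreases in one step from every state of $\mathcal B$ other than $E$.*

*Proof of Theorem 1.* Let $n\ge3$. The function $\theta V+W$ is nonnegative and vanishes only at $E$. Take a state of $\Omega$ at which it is largest. By Propositions 2–4, its predecessor in $\Omega$ must be $E$. So the maximum is zero and $\Omega=\{E\}$, which proves (a). Since $\mathcal B$ contains a neighborhood of $E$, Proposition 4 also gives local asymptotic stability. Instability was shown in Section 1.

For (c), recall that $k_*=\sqrt{2(n-1)/c}\;g/(1+g)$ with $g\ge4.7$. When $n$ increases by one, $2/e$ falls by at most $4/(n-1)$ and each $\gamma_i$ falls by at most $1/(n(n+1))$. So $g$ falls by at most $6/(n-1)$, and $\log(g/(1+g))$ falls by at most $6/(26(n-1))$. The logarithm of the square root rises by more than $1/(2n)$, which is larger. From two to three firms, $k_*\sqrt c$ rises from $\sqrt2$ to more than $1.76$. ∎

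## 6 Games of Several Gradient Firms

Now let there be $n_1\ge2$ gradient firms with a common speed $k$, and $n_0=n-n_1\ge0$ firms of the other kinds. We look for a trajectory on which $X$ is constant.

On such a trajectory the non-gradient firms can stay at $\varphi(X)$. Put $\mu=1+\theta/X$ and write the output of a gradient firm as $x=\mu w\varphi/(\mu-1)$. By the second form of (1), $w$ follows the logistic map $w'=\mu w(1-w)$.

For $\mu\ge4$, we construct a periodic orbit from the inverse branches of this map, as is standard [5]. Let $\iota(w)=(1-\sqrt{1-4w/\mu})/2$. The decreasing map $1-\iota^{\,n_1}$, where the power denotes iteration, has a unique fixed point $w_0\in(1/2,1)$. It depends continuously on $\mu$. The points $w_j=\iota^{\,j}(w_0)$ with $0\le j<n_1$ form an orbit of least period $n_1$. Their sum $\Sigma$ satisfies $\Sigma\ge w_0+w_1\ge1$. For $\mu=4$,
$$\Sigma\le\sum_{j\ge1}\sin^2(\pi/2^j)<1.71 .$$

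Place one gradient firm at each point of the orbit. The outputs are then permuted in every period, so their sum is constant. All outputs add up to $nX$ exactly when $(n-1)X^2+1=\mu\Sigma/(\mu-1)+n_0$. This defines $X>0$, and the corresponding speed satisfies
$$2ck^2=\mu(\mu-1)\Sigma+(n_0-1)(\mu-1)^2 .$$
The right side is continuous in $\mu$, is below $9n_0+12$ at $\mu=4$, and tends to infinity.

On the other hand, $n\ge2ck^2+1$ means $\theta\le1$. The linearized rule of each non-rational firm is then $\xi_j'=(1-\theta_j)\xi_j-\theta_je\eta$, with $0<\theta_j\le1$ and $|\eta|\le\max_j|\xi_j|$. This is a contraction in the maximum norm. We have proved the following.

**Theorem 2.** *Let $n_1\ge2$ gradient firms with a common speed $k$ compete with $n_0\ge0$ non-gradient firms. If $2ck^2\ge9n_0+12$, there is a positive trajectory of least period $n_1$ on which the price is constant. If also $n\ge2ck^2+1$, this cycle coexists with a locally asymptotically stable equilibrium.*

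## 7 Concluding Remarks

The two kinds of entry have different global effects. With one gradient firm, each non-gradient entrant enlarges the local and the global stability regions, and the two share the same boundary. The entry of enough gradient firms makes $E$ locally stable at any given speed. Yet for fixed $n_0$ it never makes $E$ globally stable when $k\sqrt c\ge\sqrt{6+4.5\,n_0}$.

Theorem 1 covers all four games of [7] and reproduces the thresholds given there for two, three and four firms. For five firms, $k_*$ depends on $l$, and the value $k\sqrt c=10172\sqrt2/5737$ in [7] is its limit as $l\to0$. The difference comes from the third row of the Jacobian matrix in [7], whose off-diagonal entries should be $-75\,l/784$.

The proofs use identical costs, and they make no claim about trajectories on which the gradient formula returns a nonpositive output. We do not claim that the cycles of Theorem 2 are attracting. The exact global threshold for several gradient firms remains open.
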